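# A short convergence proof for the inertial Krasnosel'skiĭ-Mann iteration under Dong's conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong proved that the inertial Krasnosel'skiĭ-Mann iteration, applied to a non-expansive operator with a fixed point on a closed affine subset of a real Hilbert space, has square-summable steps and converges weakly. His theorem assumes coefficients in $[1/2,1-\varepsilon]$ and non-decreasing inertial factors below an explicit bound. We give a shorter, self-contained proof of the full theorem. The idea is to write the inertial point as a convex combination of $x_k$ and the reflected point $2x_k-x_{k-1}$. One convexity inequality and the parallelogram law then show that a weighted sum of their squared distances to a fixed point is non-increasing. No auxiliary result on second-order recursive inequalities is needed.

**Keywords** Non-expansive operator · Krasnosel'skiĭ-Mann iteration · inertial factor · reflected point · weak convergence

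**Mathematics Subject Classification (2020)** 47H09 · 47J26 · 65K15

## 1 Introduction

Let $\mathcal C$ be a nonempty closed affine subset of a real Hilbert space $\mathcal H$, and let $T:\mathcal C\to\mathcal C$ be a non-expansive operator that has a fixed point. These assumptions hold throughout the article. The Krasnosel'skiĭ-Mann iteration [8, 11] looks for a fixed point by repeatedly averaging a point with its image. In Maingé's inertial version [9], one starts from $x_{-1},x_0\in\mathcal C$ and computes

$$
y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k),\qquad k=0,1,\dots \tag{1}
$$

Convergence conditions that do not involve the iterates go back to Alvarez and Attouch [1] for the proximal point algorithm, and to Boţ, Csetnek and Hendrich [4] for (1). Dong [7, Theorem 4.1] found the explicit conditions

$$
\alpha_k\in[1/2,\,1-\varepsilon],\qquad t_0=0,\qquad 0\le t_k\le t_{k+1}\le\frac{1-(1+\varepsilon)\alpha_k}{1+\alpha_k}, \tag{2}
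$$

where $\varepsilon>0$ is fixed. He showed that they imply $\sum\|x_{k+1}-x_k\|^2<+\infty$ and weak convergence to a fixed point. Maulén, Fierro and Peypouquet [12] later treated a wider range of parameters, and their argument is the simplest earlier proof of Dong's theorem that we know. Further extensions appear in [6].

The proofs in [7, 12] derive a second-order inequality for $\|x_k-z\|^2$, where $z$ is a fixed point, and turn it into a decreasing energy. That energy contains a negative multiple of $\|x_{k-1}-z\|^2$. One further argument is needed to bound it from below, and another to show that $\|x_k-z\|$ converges.

We work instead with the reflected point $r_k:=2x_k-x_{k-1}$ and the energy

$$
(1-2t_k)\|x_k-z\|^2+t_k\|r_k-z\|^2 .
$$

Under (2) both weights are nonnegative, so neither of the two further arguments is required. The proof that the energy decreases also becomes shorter: $y_k$ lies between $x_k$ and $r_k$, and the assumption $\alpha_k\ge1/2$ says precisely that the quantity to be estimated is a convex function of $y_k$.

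Several ingredients have earlier sources. When expanded, the energy above is, up to a constant factor, the one used in [1, Proposition 2.1] for the proximal case. The point $r_k$ is familiar from Malitsky's reflected gradient method [10], although here it occurs only in the analysis. Morin, Banert and Giselsson [13] use an energy that is a sum of squares for a forward-backward method with a constant inertial factor, and they deduce convergence of the distances from it much as we do. Our contribution is the convexity argument on the segment $[x_k,r_k]$, together with the matching form of the energy, which handles the variable parameters in (2) directly.

Sect. 2 collects two classical facts. Sect. 3 rewrites the iteration and its conditions, and records the closest earlier result. Sect. 4 proves the theorem and compares the proofs. Sect. 5 gives a variant without monotonicity of the inertial factors, and Sect. 6 concludes.

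## 2 Preliminary Results

Recall that $T$ is non-expansive if $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in\mathcal C$. We need only the two facts that are already used for the iteration without inertia. The first is the identity

$$
\|(1-\alpha)u+\alpha v\|^2=(1-\alpha)\|u\|^2+\alpha\|v\|^2-\alpha(1-\alpha)\|u-v\|^2, \tag{3}
$$

whose case $\alpha=1/2$ is the parallelogram law. The second is due to Opial [14] and Browder [5], and we include its usual proof.

**Lemma 2.1** *Let $\{x_k\}\subseteq\mathcal C$ satisfy $\|x_k-T(x_k)\|\to0$, and suppose that $\ell(z):=\lim_k\|x_k-z\|^2$ exists and is finite for every fixed point $z$ of $T$. Then $\{x_k\}$ converges weakly to a fixed point of $T$.*

*Proof* The sequence is bounded. If a subsequence $\{x_{k_j}\}$ converges weakly to $p$, then $p\in\mathcal C$ and, for every $q\in\mathcal H$,

$$
\|x_{k_j}-q\|^2-\|x_{k_j}-p\|^2=\|p-q\|^2+2\langle x_{k_j}-p,\,p-q\rangle\to\|p-q\|^2 .
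$$

For $q=T(p)$ the limit is at most zero, because $\|x_k-T(p)\|\le\|x_k-T(x_k)\|+\|x_k-p\|$. Hence every weak cluster point is a fixed point. If $p$ and $q$ are two such points, the same display gives $\ell(q)-\ell(p)=\|p-q\|^2$. Exchanging $p$ and $q$ shows that $p=q$. ∎

## 3 Inertial Krasnosel'skiĭ-Mann iteration

Since $\mathcal C$ is affine, the iteration (1) is well defined. Set

$$
r_k:=2x_k-x_{k-1},\qquad \nu_k:=\frac1{\alpha_k}-1 .
$$

Then

$$
y_k=(1-t_k)x_k+t_kr_k,\qquad x_{k+1}=\tfrac12(x_k+r_{k+1}). \tag{4}
$$

Under (2) we have $0<\nu_k\le1$, and the upper bound on the inertial factors reads $t_{k+1}\le(\nu_k-\varepsilon)/(\nu_k+2)$. Therefore

$$
t_k<1/3,\qquad 2t_{k+1}+\varepsilon\le\nu_k(1-t_{k+1})\le\nu_k(1-t_k). \tag{5}
$$

For comparison only, we state the result of [12, Theorems 4 and 6] for a single non-expansive operator.

**Proposition 1** *Let $\mathcal C=\mathcal H$, let $\{t_k\}\subseteq[0,1)$ be non-decreasing, and let $\{\alpha_k\}\subseteq(0,1)$ satisfy $\inf_k\alpha_k>0$. If*

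$$
\limsup_{k\to+\infty}\big[t_k(1+t_k)+\nu_kt_k(1-t_k)-\nu_{k-1}(1-t_{k-1})\big]<0,
$$

*then the sequence generated by (1) has square-summable steps and converges weakly to a fixed point of $T$.*

Conditions (2) imply these conditions on the parameters. Proposition 1 is not used below.

## 4 Convergence

Given a fixed point $z$ of $T$, write

$$
a_k:=\|x_k-z\|^2,\qquad b_k:=\|r_k-z\|^2,\qquad d_k:=\|x_{k+1}-x_k\|^2 .
$$

By (4), $x_{k+1}$ is the midpoint of $x_k$ and $r_{k+1}$, so the parallelogram law gives

$$
a_k+b_{k+1}=2a_{k+1}+2d_k. \tag{6}
$$

**Lemma 4.1** *If $\alpha_k\in[1/2,1]$ and $t_k\in[0,1]$, then*

$$
a_{k+1}\le(1-t_k)(a_k-\nu_kd_k)+t_kb_k. \tag{7}
$$

*Proof* The function $g(y):=\|y-z\|^2-\nu_k\|y-x_{k+1}\|^2$ is convex, since it equals $(1-\nu_k)\|y\|^2$ plus an affine function and $0\le\nu_k\le1$. By (3), non-expansiveness and $x_{k+1}-y_k=\alpha_k(T(y_k)-y_k)$,

$$
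a_{k+1}\le\|y_k-z\|^2-\alpha_k(1-\alpha_k)\|T(y_k)-y_k\|^2=g(y_k).
$$

By (4) and convexity, $g(y_k)\le(1-t_k)g(x_k)+t_kg(r_k)$. Finally, $g(x_k)=a_k-\nu_kd_k$ and $g(r_k)\le b_k$. ∎

**Theorem 4.1** (Dong [7]) *Let $\mathcal C\subseteq\mathcal H$ be nonempty, closed and affine, and let $T:\mathcal C\to\mathcal C$ be non-expansive with a fixed point. If (2) holds for some $\varepsilon>0$, then for any $x_{-1},x_0\in\mathcal C$ the sequence generated by (1) satisfies:*

*(i) $\sum_{k=0}^{+\infty}\|x_{k+1}-x_k\|^2<+\infty$;*

*(ii) $\{x_k\}$ converges weakly to a fixed point of $T$.*

*Proof* Let $z$ be any fixed point and put $E_k:=(1-2t_k)a_k+t_kb_k$. Using first (6), then (7), and then (5) with $t_k\le t_{k+1}$, we get

$$
\begin{aligned}
E_{k+1}&=a_{k+1}-t_{k+1}a_k+2t_{k+1}d_k\\
&\le(1-t_k-t_{k+1})a_k+t_kb_k-\big(\nu_k(1-t_k)-2t_{k+1}\big)d_k\\
&\le E_k-\varepsilon d_k .
\end{aligned}
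$$

Since $E_k\ge a_k/3\ge0$, it follows that $\{E_k\}$ converges, $\{x_k\}$ is bounded, and $\varepsilon\sum_kd_k\le E_0=\|x_0-z\|^2$. This proves (i).

By (i), the differences $r_k-x_k$, $y_k-x_k$ and $x_{k+1}-y_k$ tend to zero in norm. As $\{x_k\}$ is bounded, $b_k-a_k\to0$. The monotone sequence $\{t_k\}$ has a limit in $[0,1/3]$, so

$$
a_k=\frac{E_k-t_k(b_k-a_k)}{1-t_k}
$$

converges. Moreover,

$$
\|x_k-T(x_k)\|\le2\|x_k-y_k\|+\|y_k-T(y_k)\|=2\|x_k-y_k\|+\frac{\|x_{k+1}-y_k\|}{\alpha_k}\to0 .
$$

Lemma 2.1 now gives (ii). ∎

*Remark 4.1* The proofs in [7, 12] and the one above all start from the classical estimate $a_{k+1}\le g(y_k)$ and end with the argument of Lemma 2.1. Table 1 lists the work done in between.

Table 1: The intermediate steps of the three proofs

| Step | Dong [7] | Maulén, Fierro, Peypouquet [12] | This article |
|---|---|---|---|
| One-step estimate | Expand the squared norms of $y_k-z$ and $x_{k+1}-y_k$; bound a cross term | Expand the same two squared norms, using a second difference | Convexity of $g$ and (6) |
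| Condition to verify | Quadratic in $t_{k+1}$; involves $\alpha_k$ and $\alpha_{k+1}$ | The same quadratic expression | The linear inequality (5), a rearrangement of (2) |
| Lower bound on the energy | Unroll a recursion into a geometric series | Argue by contradiction | Immediate from the definition |
| Convergence of $a_k$ | Quote the lemma of Alvarez and Attouch | Sum the positive parts of $a_{k+1}-a_k$; form an auxiliary monotone sequence | Solve the definition of $E_k$ for $a_k$ |

*Remark 4.2* The argument explains the form of (2). The threshold $\alpha_k=1/2$ is where $g$ becomes convex. The upper bound on $t_{k+1}$ ensures that the gain $\nu_k(1-t_k)d_k$ in (7) exceeds the cost $2t_{k+1}d_k$ of the next reflection. The proof is tailored to Theorem 4.1, and we make no claim about the wider parameter ranges in Proposition 1 or in [7, Remarks 4.1 and 4.4].

## 5 Implications

A small change in the energy allows the inertial factors to oscillate, provided that they have a common admissible upper bound. We include this as a second use of Lemma 4.1 and claim no priority for the statement. General inertial factors were studied by other means by Attouch and Cabot [2].

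**Theorem 5.1** *The conclusions of Theorem 4.1 remain true if (2) is replaced by the following assumption: there are constants $\varepsilon>0$ and $t\ge0$ such that, for all $k$,*

$$
\alpha_k\in[1/2,1),\qquad 0\le t_k\le t\le\frac{1-(1+\varepsilon)\alpha_k}{1+\alpha_k}.
$$

*Proof* As in (5), $t<1/3$ and $2t+\varepsilon\le\nu_k(1-t_k)$. In particular, $\varepsilon\le1$. For a fixed point $z$, put $m_k:=\max\{a_k,b_k\}$ and $V_k:=(1-2t)a_k+tm_k$, so that $V_k\ge(1-t)a_k$. From (7),

$$
a_{k+1}+(2t+\varepsilon)d_k\le a_k+t(m_k-a_k)=V_k+ta_k .
$$

If $b_{k+1}\ge a_{k+1}$, then (6) yields

$$
V_{k+1}=a_{k+1}-ta_k+2td_k\le V_k-\varepsilon d_k .
$$

Otherwise (6) yields $a_{k+1}\le a_k-2d_k$, and again

$$
V_{k+1}=(1-t)a_{k+1}\le V_k-2(1-t)d_k\le V_k-\varepsilon d_k .
$$

Thus (i) holds, $\{V_k\}$ converges and $\{x_k\}$ is bounded. As before, $b_k-a_k\to0$ and $\|x_k-T(x_k)\|\to0$. Hence $(1-t)a_k=V_k-t(m_k-a_k)$ converges, and Lemma 2.1 applies. ∎

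Taking $\varepsilon=1-3t$ gives the following case.

**Corollary 1** *If $\alpha_k\equiv1/2$ and $0\le t_k\le t<1/3$ for all $k$, then the sequence generated by (1) converges weakly to a fixed point of $T$.*

These results apply to splitting methods as in [7, Sect. 5]. Let $A,B$ be maximal monotone operators on $\mathcal H$, let $\lambda>0$, and write $J_{\lambda A}:=(I+\lambda A)^{-1}$ and $R_{\lambda A}:=2J_{\lambda A}-I$. It is standard [3] that $R_{\lambda A}$ and $R_{\lambda B}$ are non-expansive on $\mathcal H$, and that $J_{\lambda A}$ maps the fixed point set of $R_{\lambda B}R_{\lambda A}$ onto the set of zeros of $A+B$.

With $T=R_{\lambda B}R_{\lambda A}$, the iteration (1) is the inertial Peaceman/Douglas-Rachford method. Suppose that $A+B$ has a zero and that the parameters satisfy the assumptions of Theorem 4.1 or Theorem 5.1. Then the iterates converge weakly to a point $u$ such that $J_{\lambda A}(u)$ is a zero of $A+B$. The choice $B=0$ gives the relaxed inertial proximal point algorithm.

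## 6 Conclusions

We have reproved both assertions of Dong's theorem under its original hypotheses. Once the reflected point is introduced, the inertial term is handled by one convexity inequality and the parallelogram law, and the rest of the argument follows the classical one without inertia. The same two relations also cover non-monotone inertial factors with a common admissible upper bound.

## References

1. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. 9, 3–11 (2001)
2. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. 184, 243–287 (2020)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
4. Boţ, R.I., Csetnek, E.R., Hendrich, C.: Inertial Douglas-Rachford splitting for monotone inclusion problems. Appl. Math. Comput. 256, 472–487 (2015)
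5. Browder, F.E.: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull. Amer. Math. Soc. 74, 660–665 (1968)
6. Cortild, D., Peypouquet, J.: Krasnoselskii-Mann iterations: inertia, perturbations and approximation. J. Optim. Theory Appl. (2025), doi:10.1007/s10957-024-02600-5
7. Dong, Y.D.: New inertial factors of the Krasnosel'skiĭ-Mann iteration. Optimization Online, preprint 7191 (2019)
8. Krasnosel'skiĭ, M.A.: Two remarks on the method of successive approximations. Uspekhi Mat. Nauk 10, 123–127 (1955)
9. Maingé, P.-E.: Convergence theorems for inertial KM-type algorithms. J. Comput. Appl. Math. 219, 223–236 (2008)
10. Malitsky, Y.: Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim. 25, 502–520 (2015)
11. Mann, W.R.: Mean value methods in iteration. Proc. Amer. Math. Soc. 4, 506–510 (1953)
12. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791, version of August 2023
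13. Morin, M., Banert, S., Giselsson, P.: Nonlinear forward-backward splitting with momentum correction. arXiv:2112.00481
14. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73, 591–597 (1967)
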